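# Stable Unrolled Dictionary Learning Is Globally Identifiable

Claude

*Autonomous unpublished manuscript*

## Abstract

Unrolled dictionary learning trains an autoencoder whose encoder runs iterative soft thresholding and whose decoder is the dictionary. The usual loss is plain least squares. It has no sparsity term, and a deep network with a small threshold makes it small for any spanning dictionary. Existing guarantees therefore start from weights that are already close to the truth. We prove that the loss itself identifies the dictionary when the network is stable, meaning that its step size is at most the inverse squared spectral norm of its weights. For a stable network of any width, the normalized loss is at least one plus the recovery error, up to explicit small terms. Consequently, every near-minimizer approximately recovers a restricted-isometry overcomplete dictionary at sparsity linear in the dimension, in both reconstruction and denoising. At sparsity within a logarithmic factor of linear, every global minimizer recovers every atom, with error proportional to the threshold. This holds however unequal the code amplitudes are, whereas global minimizers of classical lasso dictionary learning can lose atoms at every threshold. Finally, we show that the step size requirement is sharp up to a constant factor.

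## 1 Introduction

Dictionary learning seeks a matrix $D^*\in\mathbb R^{m\times p}$, whose columns are called atoms, from samples

$$x=D^*z^*+\xi ,\tag{1}$$

where $z^*$ is sparse and $\xi$ is noise. The classical method minimizes over $D$ the expected value of the lasso,

$$\ell_x(D)=\min_z\ \tfrac12\|x-Dz\|^2+\lambda\|z\|_1 .\tag{2}$$

Unrolling (Gregor & LeCun, 2010) replaces the inner minimization by $T$ steps of iterative soft thresholding (ISTA),

$$z_0=0,\qquad z_t=\mathcal P_{\alpha\lambda}\big(z_{t-1}+\alpha D^\top(x-Dz_{t-1})\big),\tag{3}$$

where $\mathcal P_b(v)=\operatorname{sign}(v)(|v|-b)_+$. The network outputs $Dz_T$ and is trained by backpropagation.

Tolooshams & Ba (2022) compared losses for this network. In their experiments the least-squares loss recovered $D^*$ better than the lasso loss. They supported this by comparing upper bounds on gradient errors. Their convergence theorems concern the gradient through the decoder alone. They require an initial dictionary within $O(1/\log p)$ of $D^*$, and sparsity below $\sqrt m$.

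This leaves open whether a network with low least-squares loss must have learned the dictionary. The question matters for interpretability, because trained weights are read as the atoms behind the data. There is also reason for doubt: as $T\to\infty$ and then $\lambda\to0$, every dictionary of full row rank reconstructs every signal.

We show that the information lies in the coefficient of $\lambda^2$. For orthonormal $D$, the squared lasso residual is $\sum_i\min(|\langle d_i,x\rangle|,\lambda)^2$, which charges $\lambda^2$ for each large coefficient. We prove that this count survives as a lower bound for every stable dictionary, however wide or coherent. Each active true atom costs about $\lambda^2$, and it costs more if no learned atom points in its direction. Our contributions are:

- **The loss bounds the recovery error.** For stable networks of any width and depth, the layer-averaged loss controls the mean cosine error of the atoms (Theorem 4.1). No initialization or incoherence is assumed.
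- **Global recovery at linear sparsity.** If $D^*$ has the restricted isometry property, any stable network that reconstructs or denoises nearly as well as $D^*$ approximately contains most of its atoms (Theorem 4.2). The depth and threshold need not depend on the dimension.
- **Exact identification.** At sparsity $O(p/\log p)$ and a polynomially small threshold, every global minimizer of width $p$ recovers every atom up to an angle $O(\lambda)$ (Theorem 4.3). Polynomial depth and sample size suffice (Proposition 4.1).
- **The roles of the loss and of stability.** On data covered by Theorem 4.3, every global minimizer of (2) can miss atoms, however small $\lambda$ is (Theorem 5.1). If the step size is too small to constrain the weights, a wrong dictionary can have lower least-squares loss than $D^*$ (Theorem 5.2).

## 2 Related Works

Recovery guarantees for autoencoders in model (1) have been local. This includes the shallow networks of Rangamani et al. (2018) and Nguyen et al. (2019) and the unrolled network of Tolooshams & Ba (2022). Ablin et al. (2020) and Malézieux et al. (2022) study how well unrolled gradients approximate exact ones. Behboodi et al. (2022) and Alberti et al. (2024) bound the sample error of learned sparse reconstruction maps, without identifying their weights.

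Local identifiability of $\ell_1$ criteria was established by Gribonval & Schnass (2010), Geng et al. (2011), Gribonval et al. (2015) and Wu & Yu (2018). For square dictionaries, global results include Spielman et al. (2012) and Sun et al. (2017). Wang et al. (2020) give a square example in which the true dictionary is not a global $\ell_1$ minimizer. Dorrell (2026) studies how the lasso objective shapes optimal features. Theorem 5.1 is in the spirit of these last two works.

Global results for overcomplete dictionaries use other criteria. Garfinkle & Hillar (2019) impose a hard sparsity constraint, and Sun & Huang (2025) use a volume criterion. Closest in aim to Theorem 4.1 is Sulam et al. (2022), who bound the recovery error of an oversized dictionary by its sparse approximation risk. Nelson et al. (2026) prove near-identifiability of $k$-sparse autoencoders when the learned dictionaries satisfy a restricted isometry condition. In our setting the learned codes may be dense, and the learned dictionary obeys only norm bounds. To our knowledge, no global identifiability result was known for the least-squares loss of (3).

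Our theorems describe the training objective and do not give a new algorithm. Provable algorithms include those of Arora et al. (2015), below sparsity $\sqrt m$, and the sum-of-squares method of Ma et al. (2016).

## 3 Preliminaries

The columns $a_1,\dots,a_p$ of $D^*$ have unit norm. We write $S$ for the support of $z^*$ and set $\theta_j=\mathbb P(j\in S)$ and $s=\sum_j\theta_j>0$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_*$ is the nuclear norm. The following assumption holds throughout.

**Assumption 3.1 (Code distribution).** For each $j$, conditionally on the other coordinates, $z_j^*$ is symmetric and is nonzero with probability at most $\theta\le1/2$. The noise is independent of $z^*$. Both have finite second moments.

Atoms may have different frequencies and amplitude laws, and coordinates may be dependent. Bernoulli–Gaussian codes qualify, also after conditioning on $|S|\le k$.

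**Definition 3.1 (Stable network).** For a step size $\alpha>0$ and a width $q$, the stable dictionaries are

$$\mathcal D_\alpha^q=\{D=[d_1,\dots,d_q]:\ \|d_i\|\le1\text{ for all }i,\ \ \alpha\|D\|^2\le1\}.$$

The second constraint is the standard step size condition for ISTA. We fix $\alpha$ and treat the condition as a constraint on the weights.

**Definition 3.2 (Losses).** The last-layer and layer-averaged losses are

$$R_T(D)=\frac{\mathbb E\|D^*z^*-Dz_T\|^2}{\lambda^2s},\qquad \bar R_T(D)=\frac1T\sum_{t=1}^TR_t(D).$$

We define $R_\infty=\bar R_\infty$ by replacing $z_T$ with a minimizer $\hat z$ of (2). The fit $D\hat z$ is always unique.

For $\xi=0$ this is the unsupervised reconstruction loss. Otherwise it is the supervised denoising loss. The normalization does not affect minimizers.

**Definition 3.3 (Recovery error).** Let $\rho_j=\max_i|\langle d_i,a_j\rangle|$ and

$$\operatorname{err}(D)=\frac1s\sum_j\theta_j(1-\rho_j).$$

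Some $\pm d_i$ is within distance $\sqrt{2(1-\rho_j)}$ of $a_j$.

## 4 Global Identifiability of Unrolled Dictionary Learning

All proofs are in Appendix A.

### 4.1 Forward pass

Far from $D^*$, the encoder need not recover any support. We therefore study how its residual responds when one true atom is added to the input. For stable $D$, put

$$N=\alpha^{-1}I-D^\top D\succeq0,\qquad u_t=(x-Dz_t)/\lambda .$$

The optimality condition of step (3) is

$$g_t:=D^\top u_t-\lambda^{-1}N(z_t-z_{t-1})\in\partial\|z_t\|_1 .\tag{4}$$

At infinite depth, $u=(x-D\hat z)/\lambda$ and $g=D^\top u\in\partial\|\hat z\|_1$.

**Lemma 4.1 (Insertion).** *Let $x=x'+\zeta a$ with $\zeta>0$, and mark quantities computed from $x'$ with a prime. Call $v_t$ admissible if $g_t'+D^\top v_t\in\partial\|z_t'\|_1$. For any admissible $v_1,\dots,v_T$,*

$$\sum_{t=1}^T\langle a,u_t-u_t'\rangle\ \ge\ \sum_{t=1}^T\Big(\langle a,v_t\rangle-\frac{\lambda}{4\zeta}\|v_t\|^2\Big).$$

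*At infinite depth the same inequality holds without the sums.*

Admissible vectors are most restricted by units that are active or close to their threshold. Stability limits the number of such units.

**Lemma 4.2 (Few excited units).** *Let $W_t=\{i:|g_{t,i}|>\eta\}$ with $\eta>0$. Then*

$$\sum_{t=1}^T|W_t|\le\frac1{\alpha\eta^2}\Big(\sum_{t=1}^T\|u_t\|^2+\frac{\|x\|^2}{\lambda^2}\Big).$$

Thus a small loss leaves most true atoms nearly orthogonal to the excited units. For such an atom $a_j$, Lemma 4.1 applies with $v_t$ close to a multiple of $a_j$. That multiple can exceed one when $\rho_j<1$.

### 4.2 Global recovery at any width

Define

$$\tau=\frac1s\,\mathbb E\sum_{j\in S}\min\Big(1,\frac{\lambda}{|z_j^*|}\Big),\qquad 
\kappa_T=\frac{\theta\|D^*\|^2}{\alpha}\Big(1+\frac{\mathbb E\|\xi\|^2+T^{-1}\mathbb E\|x\|^2}{\lambda^2s}\Big).$$

The quantity $\tau$ tends to zero with $\lambda$. Without noise, $\kappa_\infty=\theta\|D^*\|^2/\alpha$.

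**Theorem 4.1 (The loss bounds the recovery error).** *For every $\lambda>0$, width $q$, depth $T\in\{1,2,\dots,\infty\}$ and $D\in\mathcal D^q_\alpha$,*

$$\bar R_T(D)\ \ge\ 1+\operatorname{err}(D)-3\tau-11\,\kappa_T^{1/3}\max\{1,\bar R_T(D)\}.$$

When $\tau$ and $\kappa_T$ are small, no stable network has loss much below one. Any network with loss near one has found the atoms, however it was trained. Under standard conditions, $D^*$ attains such a loss.

**Assumption 4.1 (Restricted isometry and noise).** Almost surely $|S|\le k$. For some $\delta\le1/10$, every $2k$-sparse vector $c$ satisfies $\big|\|D^*c\|^2-\|c\|^2\big|\le\delta\|c\|^2$. The noise satisfies $\|D^{*\top}\xi\|_\infty\le\lambda/2$ almost surely, and $\mathbb E\,\xi\xi^\top\preceq\nu^2\lambda^2I$ with $\nu\le1$.

**Theorem 4.2 (Global recovery at linear sparsity).** *Suppose $D^*$ is stable and Assumption 4.1 holds. Put $B=1+\mathbb E\|z^*\|^2/(\lambda^2s)$. Let $T\le\infty$ and $\varepsilon\ge0$. Every stable $D$, of any width, with $\bar R_T(D)\le\bar R_T(D^*)+\varepsilon$ satisfies*

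$$\operatorname{err}(D)\le C\Big(\varepsilon+\delta+\nu+\tau+\kappa_T^{1/3}+\sqrt{B/(\alpha T)}\Big),$$

*where $C$ is absolute. In particular, this holds with $\varepsilon=0$ for every global minimizer over $\mathcal D_\alpha^q$ with $q\ge p$.*

For example, take a normalized Gaussian dictionary with $p/m\ge1$ fixed, and a constant step size that makes it stable. Take Bernoulli–Gaussian codes conditioned on $|S|\le k=\lceil2\theta p\rceil$. With high probability, $\delta=O(\sqrt{\theta\log(1/\theta)})$. Also $\kappa_T=O(\theta+\nu^2)$ for $T\ge B$. Any fixed error is therefore reached with $\theta$, $\lambda$, $\nu$ and $T$ independent of $m$, so the sparsity is proportional to $m$.

### 4.3 Exact identification

Theorem 4.2 allows a small fraction of the atoms to be wrong. The next result excludes even one wrong atom. We work in the regime of Candès & Plan (2009), with coherence $\mu=\max_{i\ne j}|\langle a_i,a_j\rangle|$.

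**Assumption 4.2 (Independent noiseless codes).** We have $\xi=0$ and $p\ge3$. The coordinates of $z^*$ are independent and symmetric. Each is nonzero with probability $\theta\ge1/p$, and then $|z_j^*|\ge C_{\min}>0$. The dictionary $D^*$ is stable, and its nonzero singular values are at least $1/p$.

**Theorem 4.3 (Exact global identification).** *There are $c,C>0$, depending only on $\alpha$, with the following property. Suppose Assumption 4.2 holds, $\max(\theta,\mu)\le c/\log p$, and $\lambda\le cC_{\min}$. Every $D\in\mathcal D_\alpha^p$ satisfies the following after a signed permutation of its columns.*

*(i) The excess loss controls the distance to $D^*$:*

$$\frac1p\|D-D^*\|_*\le C\Big(R_\infty(D)-R_\infty(D^*)+\frac{8\lambda}{C_{\min}}+p^{-15}\Big).$$

*(ii) If $\lambda\le cC_{\min}/p^2$ and $R_\infty(D)\le R_\infty(D^*)+c/p^2$, then*

$$\max_j\ \sin\angle(d_j,a_j)\le\lambda/C_{\min}.$$

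Part (ii) covers every global minimizer. The amplitude laws may differ between atoms, and they enter the bounds only through $C_{\min}$.

### 4.4 Finite samples and the last layer

**Proposition 4.1 (Uniform approximation).** *Suppose $\|x\|\le M$ and $\|D^*z^*\|\le M$ almost surely. For every stable $D$,*

$$|R_T(D)-R_\infty(D)|\le \frac{3M^3}{\lambda^3s\sqrt{\alpha T}}.$$

*Given $n$ independent samples, with probability at least $1-\beta$ the empirical versions of $R_T$ and $\bar R_T$ are accurate to within*

$$\frac{CM^2}{\lambda^2s}\sqrt{\frac{mq\log(2nT)+\log(2/\beta)}{n}}$$

*uniformly on $\mathcal D_\alpha^q$, where $C$ is absolute.*

Theorems 4.2 and 4.3 allow a positive excess loss, so they transfer to empirical minimizers. Suppose $M^2=O(s)$, and fix $\alpha$, $\lambda$, $\beta$ and the target error. Then Theorem 4.2 needs $n=\tilde O(mq)$ samples. It needs depth $O(1)$ for the averaged loss and depth $O(s)$ for the last-layer loss.

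Likewise, the conclusion of Theorem 4.3(ii) holds for every minimizer of the empirical last-layer loss, with $T$ and $n$ polynomial in $m$, $p$, $M/\lambda$ and $\log(1/\beta)$.

## 5 The Roles of the Loss and of Stability

**The lasso loss can discard atoms.** Objective (2) charges an atom in proportion to its amplitude. It can therefore gain by dropping faint atoms to store combinations of strong ones.

**Theorem 5.1 (Failure of lasso dictionary learning).** *Let $D^*$ have rank $m\ge2$ and coherence $\mu\le1/4$, and let $p\ge m+2K$ for an integer $K\ge1$. For every $\theta\in(0,1/2]$ there are independent, symmetric, bounded codes with activation probability $\theta$ and $C_{\min}=1$ such that the following holds with $\xi=0$.*

*For every $\lambda\in(0,1]$, every global minimizer of $\mathbb E\,\ell_x(D)$ over dictionaries with $p$ columns of norm at most one has $\rho_j\le0.9$ for at least $2K$ indices $j$. The same holds over $\mathcal D_\alpha^p$ if $\alpha(\|D^*\|^2+2K)\le1$.*

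These hypotheses are compatible with those of Theorem 4.3. With the same data, encoder and constraint set, the least-squares loss is then consistent as $\lambda\to0$, and the lasso loss is not.

**Stability is needed.** For orthonormal $D^*$ and no noise, Theorem 4.1 is informative at infinite depth when $\alpha$ is a large constant times $\theta$. This scale cannot be lowered.

**Theorem 5.2 (Sharpness of the step size condition).** *Let $D^*=I_m$, $\xi=0$, $s=\theta m$ and $\alpha\le\theta/8$. Let $k$ be a power of $4$ that divides $m$, with $4\le k\le s/40$. There are codes satisfying Assumption 4.2 with $C_{\min}=1$, and a dictionary $D\in\mathcal D_\alpha^m$, such that*

$$R_\infty(D)<R_\infty(D^*)=1\ \text{ for all }\lambda\in(0,1],\qquad \max_j\rho_j\le2/\sqrt k .$$

## 6 Conclusions

The step size condition of ISTA is usually imposed to make the encoder converge. We showed that it also makes the least-squares loss count active atoms and penalize missing ones. Low loss then implies recovery, with no assumption on initialization: approximately at linear sparsity and any width, and exactly as $\lambda\to0$ at nearly linear sparsity. Training by least squares through the encoder can thus identify dictionaries that the classical lasso objective does not.

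## A Appendix – proofs

### A.1 Notation

We write $A=D^*$, $L=1/\alpha$, $\sigma=\operatorname{sign}(z^*)$ and $\|c\|_N^2=c^\top Nc$. A subscript $S$ selects columns or coordinates. The objective in (2) is $f(z)$. The symbol $\operatorname{avg}$ denotes the average over $t=1,\dots,T$.

### A.2 Basic lemmas

The three lemmas in this subsection are known. The first follows Daubechies et al. (2004) and Beck & Teboulle (2009).

**Lemma A.1 (ISTA).** *Let $D$ be stable. Then $\|x-Dz_t\|\le\|x\|$, $\sum_t\|z_t-z_{t-1}\|_N^2\le\|x\|^2$ and $\|\hat z\|\le\|x\|^2/(2\lambda)$. Moreover, both $\operatorname{avg}\|D(z_t-\hat z)\|^2$ and $\|D(z_T-\hat z)\|^2$ are at most $\|\hat z\|^2/(\alpha T)$.*

*Proof.* The iterate $z_t$ minimizes the $L$-strongly convex function $f+\frac12\|\cdot-z_{t-1}\|_N^2$. So for all $z$,

$$f(z)+\tfrac12\|z-z_{t-1}\|_N^2\ge f(z_t)+\tfrac12\|z_t-z_{t-1}\|_N^2+\tfrac L2\|z-z_t\|^2.$$

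Taking $z=z_{t-1}$ shows that $f(z_t)$ decreases from $f(0)=\|x\|^2/2$, by at least $\frac12\|z_t-z_{t-1}\|_N^2$ at step $t$. This and $f(\hat z)\le f(0)$ give the first three claims. Taking $z=\hat z$ and using $N\preceq LI$ gives $\sum_t(f(z_t)-f(\hat z))\le L\|\hat z\|^2/2$. Finally, optimality of $\hat z$ gives $f(z)-f(\hat z)\ge\frac12\|D(z-\hat z)\|^2$. ∎

**Lemma A.2 (Cone bound, after Candès, 2008).** *Under Assumption 4.1, if $|S|\le k$ and $\|c_{S^c}\|_1\le3\|c_S\|_1$, then $\|c_S\|\le(1+C\delta)\|Ac\|$ and $\|c\|\le C\|Ac\|$, with $C$ absolute.*

*Proof.* Split $c_{S^c}$ into blocks $c^1,c^2,\dots$ of $k$ entries, in order of decreasing magnitude. Put $\bar c=c_S+c^1$. Then $\sum_{l\ge2}\|c^l\|\le\|c_{S^c}\|_1/\sqrt k\le3\|\bar c\|$. Restricted isometry gives $|\langle A\bar c,Ac^l\rangle|\le\sqrt2\delta\|\bar c\|\|c^l\|$ for $l\ge2$. Hence

$$(1-\delta)\|\bar c\|^2\le\|A\bar c\|^2\le\sqrt{1+\delta}\,\|\bar c\|\|Ac\|+3\sqrt2\delta\|\bar c\|^2.$$

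Rearrange, and use $\|c_S\|\le\|\bar c\|$ and $\|c\|\le4\|\bar c\|$. ∎

**Lemma A.3 (Random subdictionaries; Ruetz & Schnass, 2020, Corollary 4, Lemma 6 and Remark 8).** *Let $\|A\|^2\le L$, and let $S$ contain each index independently with probability $\theta$. For $r\ge2e^2\theta L$ and $v>0$,*

$$\mathbb P(\|A_S^\top A_S-I\|\ge r)\le216\,p\exp\Big(-\min\Big\{\frac{r^2}{4e^2\theta L},\frac r{2\mu}\Big\}\Big),$$

$$\mathbb P\Big(\max_{j\notin S}\|A_S^\top a_j\|\ge v\Big)\le2p\,\big(e\theta L/v^2\big)^{v^2/\mu^2}.$$

### A.3 Forward pass proof details

**Proof of Lemma 4.1.** Put $c_t=z_t-z_t'$ and $\Delta_t=u_t-u_t'$. Then $c_0=0$ and $Dc_t=\zeta a-\lambda\Delta_t$. Monotonicity of the subdifferential gives $\langle g_t-g_t'-D^\top v_t,c_t\rangle\ge0$. By (4),

$$\lambda\langle\Delta_t-v_t,Dc_t\rangle\ge c_t^\top N(c_t-c_{t-1})\ge\tfrac12\|c_t\|_N^2-\tfrac12\|c_{t-1}\|_N^2 .$$

The right side telescopes to a nonnegative number. Therefore

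$$\zeta\sum_t\langle\Delta_t-v_t,a\rangle\ge\lambda\sum_t\langle\Delta_t-v_t,\Delta_t\rangle\ge-\frac\lambda4\sum_t\|v_t\|^2 .$$

At infinite depth the term containing $N$ is absent, so no summation is needed. ∎

**Proof of Lemma 4.2.** The matrix $[D^\top,\ N^{1/2}]$ has squared norm $\|D^\top D+N\|=L$. Hence (4) gives

$$\eta^2|W_t|\le\|g_t\|^2\le L\big(\|u_t\|^2+\lambda^{-2}\|z_t-z_{t-1}\|_N^2\big).$$

Sum over $t$ and apply Lemma A.1. ∎

### A.4 Global recovery proof details

**Proof of Theorem 4.1.** By Lemma A.1 and dominated convergence, $\bar R_T(D)\to R_\infty(D)$. So it suffices to treat finite $T$. Put $\eta=2\kappa_T^{1/3}$. If $\eta\ge1$, the claimed lower bound is negative, so assume $\eta<1$. Let $P_t(x)$ be the orthogonal projection onto $\operatorname{span}\{d_i:i\in W_t\}$ for the input $x$.

*Step 1: one atom.* Fix $j\in S$ and put $x'=x-z_j^*a_j$ and $\pi_t=\|P_t(x')a_j\|^2$. We claim that

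$$\operatorname{avg}\,\sigma_j\langle a_j,u_t-u_t'\rangle\ge1+\frac{1-\rho_j}2-\frac32\eta-\frac52\operatorname{avg}\pi_t-\frac32\min\Big(1,\frac\lambda{|z_j^*|}\Big).\tag{5}$$

We use Lemma 4.1 with $a=\sigma_ja_j$ and $\zeta=|z_j^*|$. If $\zeta\le\lambda$, the right side of (5) is nonpositive and $v_t=0$ suffices.

Let $\zeta>\lambda$. If $\pi_t<1$, let $r$ be the unit vector along $(I-P_t(x'))a_j$, so that $\langle a_j,r\rangle\ge1-\pi_t$. For $\|d\|\le1$,

$$1-\langle d,a_j\rangle\le2(1-\langle d,r\rangle)+2(1-\langle a_j,r\rangle).$$

This is the squared triangle inequality, after extending $d$ to a unit vector by one extra coordinate. Applying it to $\pm d_i$ gives

$$|\langle d_i,r\rangle|\le1-\gamma\quad\text{for all }i,\qquad \gamma=\Big(\frac{1-\rho_j}2-\pi_t\Big)_+\le\frac12 .$$

Set $v_t=\sigma_j(1-\eta)(1+\gamma)r$. It is orthogonal to $d_i$ for $i\in W_t'$, and $\|D^\top v_t\|_\infty\le1-\eta$. Outside $W_t'$ we have $z'_{t,i}=0$ and $|g'_{t,i}|\le\eta$. So $v_t$ is admissible. Also $\|v_t\|\le3/2$ and

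$$\langle a,v_t\rangle\ge(1+\gamma)(1-\eta-\pi_t)\ge1+\frac{1-\rho_j}2-\frac32\eta-\frac52\pi_t .$$

If $\pi_t=1$, then $v_t=0$ satisfies the same final bound. Lemma 4.1 now gives (5).

*Step 2: all atoms.* Conditional symmetry gives $\mathbb E[\sigma_j\langle a_j,u_t'\rangle]=0$. Given the other coordinates and the noise, the odds of $j\in S$ are at most $2\theta$. Since $x'=x$ when $j\notin S$,

$$\mathbb E\big[1_{j\in S}\|P_t(x')a_j\|^2\big]\le2\theta\,\mathbb E\|P_t(x)a_j\|^2 .$$

Furthermore, $\sum_j\|P_t(x)a_j\|^2\le\|A\|^2|W_t|$. Summing (5) over $j\in S$ and taking expectations yields

$$2\operatorname{avg}\mathbb E\langle A\sigma,u_t\rangle\ge s\big(2+\operatorname{err}(D)-3\eta-3\tau\big)-10\,\theta\|A\|^2\operatorname{avg}\mathbb E|W_t| .\tag{6}$$

*Step 3: the loss.* Let $\tilde u_t=u_t-\xi/\lambda$, so that $s\bar R_T=\operatorname{avg}\mathbb E\|\tilde u_t\|^2$. By symmetry, $\mathbb E\|A\sigma\|^2=s$ and $\mathbb E\langle A\sigma,\xi\rangle=0$. Expanding $\|\tilde u_t-A\sigma\|^2\ge0$ shows that the left side of (6) is at most $s\bar R_T+s$.

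Lemma 4.2 and $\|u_t\|^2\le2\|\tilde u_t\|^2+2\|\xi\|^2/\lambda^2$ give

$$\theta\|A\|^2\operatorname{avg}\mathbb E|W_t|\le2s\,\kappa_T\max\{1,\bar R_T\}/\eta^2.$$

Hence

$$\bar R_T\ge1+\operatorname{err}(D)-3\tau-(3\eta+20\kappa_T/\eta^2)\max\{1,\bar R_T\}.$$

Finally, $3\eta+20\kappa_T/\eta^2=11\kappa_T^{1/3}$. ∎

**Proof of Theorem 4.2.** We bound $\bar R_T(A)$ using the basic lasso inequality (Bickel et al., 2009). Let $\hat z$ solve (2) for $D=A$, and put $c=z^*-\hat z$. Then $Ac=\lambda u-\xi$ and $A^\top u\in\partial\|\hat z\|_1$. Therefore

$$\|Ac\|^2\le\lambda\|c_S\|_1-\tfrac\lambda2\|c_{S^c}\|_1+|\langle A_S^\top\xi,c_S\rangle| .$$

This puts $c$ in the cone of Lemma A.2, which then gives $\|Ac\|\le(1+C\delta)(\lambda\sqrt{|S|}+\|A_S^\top\xi\|)$. Taking $L^2$ norms,

$$R_\infty(A)^{1/2}\le(1+C\delta)(1+\nu),\qquad \mathbb E\|\hat z\|^2\le2\,\mathbb E\|z^*\|^2+2\,\mathbb E\|c\|^2\le CB\lambda^2s .$$

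By Lemma A.1,

$$\bar R_T(A)^{1/2}\le(1+C\delta)(1+\nu)+C\sqrt{B/(\alpha T)}.$$

Since $\operatorname{err}\le1$, we may assume that each term in the claimed bound is at most one. The bound then follows from Theorem 4.1. For the last assertion, pad $A$ with zero columns. ∎

### A.5 Exact identification proof details

**Proof of Theorem 4.3.** Rescale $x$ and $\lambda$ so that $C_{\min}=1$, and write $z=z^*$. Note that $L\ge1$, and fix $\eta=10^{-6}/L$. Constants $C$ depend only on $L$. We choose $c$ last, sufficiently small. The hypotheses imply $p\ge1/c$.

Let $u=u(x)$ be the normalized lasso residual for $D$, and $u_A$ the one for $A$. Put

$$\Gamma=\mathbb E\|u\|^2-\mathbb E\|u_A\|^2=\theta p\,\big(R_\infty(D)-R_\infty(A)\big).$$

We repeat the insertion argument with $A\sigma$ replaced by the dual certificate of Fuchs (2004). The error terms then scale with the distance from $D$ to $A$.

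*Step 1: good codes.* Let $G=A_S^\top A_S$. Call $S$ good if

$$\|G-I\|\le\tfrac14,\qquad\max_{j\notin S}\|A_S^\top a_j\|\le\frac{\eta}{10\sqrt{\log p}} .$$

For good $S$ and $j\notin S$, define

$$u^\circ=A_SG^{-1}\sigma_S,\qquad y_j=\langle a_j,u^\circ\rangle,\qquad\chi_j=\operatorname{dist}(a_j,\operatorname{span}A_S)^{-2}\in[1,2].$$

Call $z$ good if $S$ is good and $|y_j|\le\eta$ for all $j\notin S$. Given a good $S$, Hoeffding's inequality gives $\mathbb P(|y_j|>\eta\mid S)\le2p^{-28}$. Together with Lemma A.3, this shows that $z$ is good with probability at least $1-p^{-20}$.

Let $z^{(j)}$ be $z$ with coordinate $j$ set to zero. It is independent of $z_j$ and has the law of $z$ given $j\notin S$. Call $z$ very good if $z$ and all $z^{(j)}$ with $j\in S$ are good. This fails with probability at most $2p^{-19}$.

*Step 2: expansion of the excess loss.* If $j\in S$ and $z^{(j)}$ is good, set

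$$w_j=\chi_j(z^{(j)})\big(\sigma_j-y_j(z^{(j)})\big).$$

Otherwise set $w_j=0$. Always $|w_j|\le3$.

For very good $z$, the Schur complement formula gives $w_S=G^{-1}\sigma_S$. Since $3\lambda<1$, the code $z-\lambda w$ then satisfies the lasso optimality conditions for $A$. Hence $u_A=Aw=u^\circ$ and $\|u_A\|^2=\langle w,\sigma\rangle$.

For every $z$, both $\|Aw\|^2$ and $|\langle w,\sigma\rangle|$ are at most $Cp$. Also $\|u_A\|^2\le p^3$, because $u_A$ lies in the range of $A$ and $\|A^\top u_A\|_\infty\le1$. For good $z$ we have $\|u^\circ\|\le2\sqrt p$, and we put

$$h=u-u^\circ,\qquad H=\mathbb E[1_{\rm good}\|h\|^2].$$

Then $H\le2\,\mathbb E\|u-Aw\|^2+Cp^{-18}$. Consider the identity

$$\|u\|^2=\|u-Aw\|^2+2\sum_{j\in S}w_j(\langle a_j,u\rangle-\sigma_j)+\big(2\langle w,\sigma\rangle-\|Aw\|^2\big).$$

The last bracket has mean at least $\mathbb E\|u_A\|^2-Cp^{-16}$. Conditioning the $j$th summand on $z^{(j)}$, we obtain

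$$\Gamma\ge\frac H2+\frac{2\theta}{1-\theta}\,\mathbb E\Big[1_{\rm good}\sum_{j\notin S}\varphi_j\Big]-Cp^{-16},\tag{7}$$

where

$$\varphi_j=\chi_j\inf_{\zeta\ge1}\sum_{\epsilon=\pm1}\frac{1-\epsilon y_j}2\Big(\epsilon\langle a_j,u(x+\epsilon\zeta a_j)\rangle-1\Big).$$

The two weights are positive and sum to one. Let $v^+$ and $v^-$ be admissible for the input $x$, with norms at most $2$. Lemma 4.1 gives

$$\varphi_j\ge\chi_j\sum_{\epsilon=\pm1}\frac{1-\epsilon y_j}2\Big(\epsilon\langle a_j,u+v^\epsilon\rangle-1\Big)-2\lambda .\tag{8}$$

*Step 3: alignment.* Call $j$ matched if some $\pm d_i$ is within distance $1/10$ of $a_j$. By incoherence, a column matches at most one atom. Permute and sign the columns so that $\|d_j-a_j\|\le1/10$ for every matched $j$. Put $E=D-A$, with columns $e_j$. Then $\|E\|\le2\sqrt L$ and $\|e_j\|\le2$.

Let $b$ be the number of unmatched indices. Each of them has $\|e_j\|>1/10$ and $\rho_j\le1-1/200$.

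Call a matched $j$ isolated if $|\langle d_i,a_j\rangle|\le1/4$ for all $i\ne j$, and crowded otherwise. Only an unmatched $i$ can violate this inequality, and $\sum_j\langle d_i,a_j\rangle^2\le L$. So at most $16Lb$ indices are crowded. All of these notions are deterministic.

*Step 4: minor terms.* Call a nonnegative random variable $Y$ *minor* if

$$\mathbb E[1_{\rm good}Y]\le C\big(\sqrt\theta\,\|E\|_*+H/\sqrt\theta\big).$$

Clearly $\|h\|^2$ is minor. The trace of the matrix square root is concave, so

$$\mathbb E\|E_S\|_*\le\sqrt\theta\,\|E\|_*,\qquad \max\big(\mathbb E\|D_S^\top E\|_*,\ \mathbb E\|A_S^\top E\|_*\big)\le\sqrt{\theta L}\,\|E\|_* .$$

These three nuclear norms are thus minor. So is $\|E_S\|_F^2\le\|E\|\,\|E_S\|_*$. For good $S$, the mean of $\|E^\top u^\circ\|^2$ over the signs is $\|E^\top A_SG^{-1}\|_F^2\le C\|A_S^\top E\|_*$. Hence $\|E^\top u^\circ\|^2$ and $\|E^\top u\|^2$ are minor.

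Fix a good $z$ and let $X=\{i\notin S:|\langle d_i,u\rangle|>3\eta\}$. Since $\langle d_i,u\rangle=y_i+\langle e_i,u^\circ\rangle+\langle d_i,h\rangle$,

$$|X|\le\eta^{-2}\big(\|E^\top u^\circ\|^2+L\|h\|^2\big),$$

which is minor. Let $P$ project onto $\operatorname{span}D_{S\cup X}$, and put $P^\perp=I-P$. The lasso code is supported in $S\cup X$. So $v$ is admissible whenever $Pv=0$ and $|\langle d_i,u+v\rangle|\le1$ for all $i\notin S\cup X$.

Write $P=P_0+P_1$, where $P_0$ projects onto the left singular vectors of $D_S$ with singular value at least $1/2$. Then $P_0\preceq4D_SD_S^\top$. Each right singular vector $r$ of $D_S$ with a smaller singular value has $\|E_Sr\|\ge\sqrt{3/4}-1/2>1/3$. Therefore

$$\operatorname{rank}P_1\le|X|+9\|E_S\|_F^2,\qquad\|PE\|_*\le2\|D_S^\top E\|_*+2\sqrt L\operatorname{rank}P_1,$$

and both are minor.

Call $j\notin S$ regular if $j\notin X$, $\|Pa_j\|\le\eta$ and $|\langle a_j,u\rangle|\le2\eta$. For every $j\notin S$,

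$$\|Pa_j\|\le\eta/5+2\|E_S^\top a_j\|+\|P_1a_j\|,\qquad|\langle a_j,u\rangle|\le\eta+|\langle a_j,h\rangle| .$$

Sum the squares of the terms containing $E_S$, $P_1$ and $h$ over $j$, using $\|A\|^2\le L$. The number $n_{\rm irr}$ of irregular indices outside $S$ then satisfies

$$n_{\rm irr}\le|X|+C\big(\|E_S\|_F^2+\operatorname{rank}P_1+\|h\|^2\big).$$

It is therefore minor.

*Step 5: choice of admissible vectors.* Put $r_j=P^\perp a_j$. For regular $j$ we have $\langle a_j,r_j\rangle\ge1-\eta^2$ and $|\langle d_i,r_j-a_j\rangle|\le\eta$ for all $i$. We apply (8) in four cases.

(a) *$j$ is irregular.* Take $v^\epsilon=0$. Then $\varphi_j\ge-\chi_j(1+y_j\langle a_j,u\rangle)-2\lambda\ge-C(1+\langle a_j,h\rangle^2)$. The total loss from these indices is minor.

(b) *$j$ is regular and unmatched.* Take $v^\epsilon=1.004\,\epsilon r_j$. It is admissible because $3\eta+1.004(0.995+\eta)<1$. It gives $\varphi_j\ge1/300-2\lambda$.

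(c) *$j$ is regular and crowded.* Take $v^\epsilon=(1-3\eta)\epsilon r_j$. It is admissible and gives $\varphi_j\ge-12\eta-2\lambda$.

(d) *$j$ is regular and isolated.* Let $\hat e_j$ be the unit vector along $P^\perp e_j$, or zero if that vector vanishes. Take

$$v^\epsilon=\epsilon\Big(\gamma_\epsilon r_j-\frac{\hat e_j}{10}\Big),\qquad\gamma_\epsilon=\frac{1-\epsilon\langle d_j,u\rangle+\langle d_j,\hat e_j\rangle/10}{\langle d_j,r_j\rangle}\in(0,3/2].$$

Then $\langle d_j,u+v^\epsilon\rangle=\epsilon$. Every other $i\notin S\cup X$ has

$$|\langle d_i,u+v^\epsilon\rangle|\le3\eta+\tfrac32(\tfrac14+\eta)+\tfrac1{10}<1.$$

So $v^\epsilon$ is admissible, and its norm is below $2$. Using $a_j=d_j-e_j$ and $\langle e_j,a_j\rangle\le0$, we get

$$\epsilon\langle a_j,u+v^\epsilon\rangle-1=-\epsilon\langle e_j,u+v^\epsilon\rangle\ge-\epsilon\langle e_j,u\rangle+\gamma_\epsilon\langle Pe_j,a_j\rangle+\frac{\|P^\perp e_j\|}{10}.$$

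Hence, for some $\beta_j\in[0,3]$,

$$\varphi_j\ge\frac{\|P^\perp e_j\|}{10}+\beta_j\langle Pe_j,a_j\rangle+\chi_jy_j\langle e_j,u\rangle-2\lambda .\tag{9}$$

*Step 6: the signed terms in (9) are minor.* Let $J$ be the set of indices in case (d). Trace duality gives

$$\Big|\sum_{j\in J}\beta_j\langle Pe_j,a_j\rangle\Big|\le3\sqrt L\,\|PE\|_*,$$

which is minor.

Now consider $\sum_{j\in J}\chi_jy_j\langle e_j,u\rangle$. Extending the sum to all isolated $j\notin S$ changes it by at most $n_{\rm irr}+\|E^\top u\|^2$, which is minor. Let $\Lambda$ be diagonal, with entries $\chi_j$ at the isolated $j\notin S$ and zero elsewhere. Let $U=A_SG^{-1}$. Both matrices depend only on $S$ and have norm at most $2$. The extended sum equals $\langle E\Lambda A^\top U\sigma_S,\ U\sigma_S+h\rangle$. Its absolute value is at most

$$\big|\sigma_S^\top U^\top E\Lambda A^\top U\sigma_S\big|+\sqrt\theta\,\|E\Lambda A^\top U\sigma_S\|^2+\|h\|^2/\sqrt\theta .$$

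For a fixed square matrix $Z$ and uniform signs, $\mathbb E|\sigma_S^\top Z\sigma_S|\le\|Z\|_*$, by the singular value decomposition and Cauchy–Schwarz. Given a good $S$, the first term therefore has mean at most $C\|A_S^\top E\|_*$. The second has mean at most $C\sqrt\theta\|E\|_F^2\le C\sqrt\theta\|E\|_*$. Thus all three terms are minor.

*Step 7: proof of (i).* The nuclear norm is at most the sum of the column norms. So

$$\sum_{j\in J}\|P^\perp e_j\|\ge\|E_J\|_*-\|PE\|_*\ge\|E\|_*-34Lb-\big(\|E_S\|_*+2n_{\rm irr}+\|PE\|_*\big).\tag{10}$$

At least $b-100\|E_S\|_F^2-n_{\rm irr}$ indices are in case (b). Apart from the terms $2\lambda$, case (c) loses at most $192\eta Lb\le b/600$. Consequently, for some minor $Y$,

$$\sum_{j\notin S}\varphi_j\ge\frac b{600}+\frac1{10}\sum_{j\in J}\|P^\perp e_j\|-2p\lambda-Y.$$

Lower the coefficient $1/10$ to $c_1=1/(20400L)$ and apply (10). The terms in $b$ cancel. This leaves $\sum_{j\notin S}\varphi_j\ge c_1\|E\|_*-2p\lambda-Y'$, with $Y'$ minor.

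Substitute this into (7). The minor term costs at most $C\sqrt\theta\,(\theta\|E\|_*+H)$, which is absorbed when $c$ is small. Hence

$$\Gamma\ge\frac H4+c_1\theta\|E\|_*-8\theta p\lambda-p^{-15}.\tag{11}$$

Dividing by $\theta p\ge1$ proves (i).

*Step 8: proof of (ii).* Under the hypotheses of (ii), and for small $c$, (11) gives $\|E\|\le1/(100p)$ and $H\le\theta/1000$. Let $\mathcal B$ be the set of good codes with $\|h\|\le1/4$. By Markov's inequality, $\mathbb P(z\notin\mathcal B)\le16H+p^{-20}\le\theta/10$.

For $z\in\mathcal B$ and $i\notin S$,

$$|\langle d_i,u\rangle|\le\eta+2\sqrt p\,\|E\|+\tfrac14<1 .$$

So $x-\lambda u\in\operatorname{span}D_S$. Let $Q_S$ project onto the orthogonal complement of this span. Then

$$\|Q_Sx\|=\lambda\|Q_S(h-E_SG^{-1}\sigma_S)\|\le\lambda/2 .$$

Fix $j$ and condition on $j\in S$. With probability at least $4/5$, both $z$ and the code obtained by flipping the sign of $z_j$ lie in $\mathcal B$. Subtracting their signals and using $|z_j|\ge1$ gives $\|Q_Sa_j\|\le\lambda/2$.

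Let $o_j$ be the component of $a_j$ orthogonal to $d_j$. Then $\|o_j\|=\sin\angle(d_j,a_j)$ and $Q_So_j=Q_Sa_j$. The conditional mean of $\|D_S^\top o_j\|^2$ is at most $\theta L\|o_j\|^2$. So with conditional probability at least $1/2$, we have $\|D_S^\top o_j\|^2\le2\theta L\|o_j\|^2$.

Some code lies in both events. Its support is good, so $D_S$ has smallest singular value at least $1/2$, and

$$\|o_j\|^2\le\|Q_So_j\|^2+4\|D_S^\top o_j\|^2\le\lambda^2/4+8\theta L\|o_j\|^2 .$$

For small $c$ this gives $\|o_j\|\le\lambda$. ∎

### A.6 Finite-sample proof details

**Proof of Proposition 4.1.** By Lemma A.1, all outputs have norm at most $2M$, and $\|D(z_T-\hat z)\|\le M^2/(2\lambda\sqrt{\alpha T})$. This gives the first claim.

The second is a standard covering argument (cf. Behboodi et al., 2022). Let $D$ and $D'$ be stable, with $\|D-D'\|\le\gamma/\sqrt\alpha$. Soft thresholding and $I-\alpha D^\top D$ are nonexpansive. So $\|z_t\|\le t\sqrt\alpha M$, and the two sequences of iterates satisfy

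$$\|z_{t+1}-z'_{t+1}\|\le\|z_t-z_t'\|+(2t+1)\gamma\sqrt\alpha M .$$

Thus $\|Dz_t-D'z_t'\|\le2\gamma MT^2$ for $t\le T$. Take $\gamma=1/(nT^2)$ and a net of $\mathcal D_\alpha^q$ with at most $(1+2/\gamma)^{mq}$ elements. The unnormalized losses lie in $[0,9M^2]$. Hoeffding's inequality and a union bound over the net finish the proof. ∎

### A.7 Loss and stability proof details

**Proof of Theorem 5.1.** Reorder the atoms so that $a_1,\dots,a_m$ is a basis. When the coordinates are active, let $|z_1^*|$ be uniform on $\{\Omega,2\Omega,\dots,K\Omega\}$, let $|z_2^*|=\Omega$, and let $|z_j^*|=1$ for $j\ge3$.

Then $x=\Omega y+x_0$ with $\|x_0\|\le p$. The vector $y$ takes finitely many values, and its law does not depend on $\Omega$. Its nonzero values lie on $2K+2$ lines, spanned by $a_1$, $a_2$ and $la_1\pm a_2$ for $1\le l\le K$.

Replace the last $2K$ columns of $A$ by unit vectors along $la_1\pm a_2$. The result has squared norm at most $\|A\|^2+2K$, so it is feasible in both cases of the theorem. Represent $y$ by one column and $x_0$ in the basis. This shows that the optimal risk is at most $\lambda(\Omega\,\mathbb E\|y\|+C_0)$, with $C_0$ independent of $\Omega$ and $\lambda$.

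Weak duality gives $\ell_x(D)/\lambda\ge\langle v,x\rangle-\lambda\|v\|^2/2$ whenever $\|D^\top v\|_\infty\le1$. Fix $\varepsilon\in(0,1)$. Suppose that some nonzero value $y_0$ has $\|D^\top y_0\|_\infty\le(1-\varepsilon)\|y_0\|$. Use $v=(1+\varepsilon)y/\|y\|$ when $y=y_0$, $v=0$ when $y=0$, and $v=y/\|y\|$ otherwise. Then

$$\mathbb E\,\ell_x(D)/\lambda\ge\Omega\,\mathbb E\|y\|+\varepsilon\Omega\|y_0\|\,\mathbb P(y=y_0)-2p-2 .$$

For $\Omega$ large, independently of $\lambda$, such a $D$ is not optimal. So for each of the $2K+2$ lines, every minimizer has a column within $\sqrt{2\varepsilon}$ of a unit vector on that line.

For small $\varepsilon$ these columns are distinct. Their inner products with any $a_j$, $j\ge3$, are at most $2\mu+\sqrt{2\varepsilon}\le0.9$ in absolute value. Each of the other $p-2K-2$ columns exceeds $0.9$ on at most one atom, because $\langle d,a_i\rangle^2+\langle d,a_j\rangle^2\le1+\mu$. So at least $2K$ of the atoms $a_3,\dots,a_p$ have $\rho_j\le0.9$. ∎

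**Proof of Theorem 5.2.** The $4\times4$ matrix $\frac12\mathbf 1\mathbf 1^\top-I$ is orthogonal, has entries $\pm\frac12$, and fixes $\mathbf 1$. Let $Q$ be block diagonal, with each block its $k\times k$ tensor power. Put

$$\omega^2=\min(1/\alpha,m),\qquad F=I+\frac{\omega-1}m\mathbf 1\mathbf 1^\top,\qquad \gamma^2=1+\frac{\omega^2-1}m\in[1,2],\qquad D=QF/\gamma .$$

Then $D$ has unit columns and $\|D\|^2\le\omega^2\le1/\alpha$. Its entries have magnitude at most $k^{-1/2}+m^{-1/2}$, which gives the bound on $\rho_j$.

Here $a_j$ is the $j$th coordinate vector, and

$$D^{-1}a_j=\gamma\Big(Q^\top a_j-\frac{1-1/\omega}m\mathbf 1\Big).$$

This vector has no zero entry and at most $k$ positive entries. Give atom $j$ the amplitude $\Omega^j$. For $\Omega$ large, the largest index of any nonempty support determines all the signs of $D^{-1}x$. Thus $\operatorname{sign}(D^{-1}x)=\pm(2\cdot\mathbf 1_V-\mathbf 1)$ for a set $V$ with $|V|\le k$.

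The vector $v=D^{-\top}\operatorname{sign}(D^{-1}x)$ maximizes $\langle x,\cdot\rangle$ over $\{v:\|D^\top v\|_\infty\le1\}$. By lasso duality, $u$ is the projection of $x/\lambda$ onto this set. Hence $\lambda\langle u,v-u\rangle\ge\langle x,v-u\rangle\ge0$, and so $\|u\|\le\|v\|$.

Since $F^{-1}\mathbf 1=\mathbf 1/\omega$ and $\|F^{-1}\|\le1$,

$$\|u\|^2\le2\big(\sqrt m/\omega+2\sqrt k\big)^2\le4\alpha m+4+16k\le s/2+17k<s .$$

For $x=0$ we have $u=0$. Therefore $R_\infty(D)<1$. For $D^*=I$ and $\lambda\le1$, the normalized residual is $\sigma$, so $R_\infty(D^*)=1$. ∎

## B Appendix – future works and limitations

**Optimization.** We characterize the networks that reach low loss. We do not prove that gradient descent reaches such a loss from a random start.

**Model.** Symmetric signs are used throughout, so nonnegative codes are not covered. Assumption 3.1 allows supports of size at most $k$, but not supports of one fixed size.

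**Rates.** The guarantee at linear sparsity is approximate. Theorem 4.3 loses a factor $\log p$ in sparsity, and it assumes the correct width and no noise. Dimension-free depth is proved for the layer-averaged loss, while the last-layer loss needs polynomial depth in our analysis.
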